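\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb,mathrsfs,enumerate}

\newcommand{\bmat}{\left[\begin{matrix}}
\newcommand{\emat}{\end{matrix}\right]}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\image}{\mathrm{im}}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Pscr}{\mathscr P}
\newcommand{\Xscr}{\mathscr X}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\Ncal}{\mathcal N}

\begin{document}
\begin{frontmatter}

\title{On the Filter Banks That Make a Parametric Spectral Estimation Problem Well-Posed for Every Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the $m$-input filter banks $(zI-A)^{-1}B$ for which the parametric spectral estimation problem of Ferrante, Pavon and Zorzi is well-posed for every continuous positive definite matrix prior. With the usual Cholesky normalization of the spectral factor, this happens exactly when $A$ maps the last $m-1$ columns of $B$ into the range of $B$. For every other bank, the number of (complex) solutions is unbounded as the prior and the data vary. Some prior-independent normalization of the minimum phase factor, continuous or not, gives uniqueness for every prior if and only if $\rank[B\ \,AB]\leq m+1$.
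\end{abstract}

\end{frontmatter}

\section{Introduction}\label{SecIntro}

This paper concerns the approach to spectral estimation that originates in \cite{BGL00} and \cite{GL03}. A stationary $\Cbb^m$-valued signal $y(t)$ is passed through a filter bank
\[G(z)=(zI-A)^{-1}B.\]
Throughout, $A\in\Cbb^{n\times n}$ is Schur stable, $B=[b_1,\dots,b_m]\in\Cbb^{n\times m}$ has full column rank, and $(A,B)$ is reachable. Given the covariance $\Sigma>0$ of the output, one looks for a spectral density $\Phi$ with
\begin{equation}\label{moment}
\int G\Phi G^*=\Sigma .
\end{equation}
All integrals are over the unit circle $\Tbb$, with respect to the normalized Lebesgue measure.

To single out a solution, \cite{FPZ10} proposed the family
\begin{equation}\label{family}
\Phi_\Lambda=W_\Lambda^{-1}\Psi W_\Lambda^{-*},\qquad W_\Lambda^*W_\Lambda=G^*\Lambda G .
\end{equation}
Here $\Lambda$ is a Hermitian parameter and $\Psi$ is a \emph{prior}, by which we always mean a continuous, positive definite $m\times m$ function on $\Tbb$. The factor $W_\Lambda$ is stable and minimum phase. This determines it up to a constant unitary matrix on the left, which is fixed by the \emph{Cholesky normalization}: $W_\Lambda(\infty)$ is lower triangular with positive diagonal.

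For a scalar prior $\Psi=\psi I$, the family contains exactly one solution of (\ref{moment}) \citep{FPZ10}, and this solution is a $C^1$ function of $\Sigma$ and of $\psi$ \citep{Zhu17,Zhu18a}. For a matrix prior, \cite{ZB17} proved existence and asked about uniqueness. \cite{Zhu17} obtained well-posedness for priors that satisfy a certain trace identity. Later, \cite{Zhu18b} gave a numerical counterexample to uniqueness for a different family, due to \cite{Georgiou06}, and reported that no singular Jacobian had been found for (\ref{family}).

These uniqueness results restrict the prior. Our starting point is the closing example of \cite{Zhu17}, which restricts the filter bank instead. For $G=z^{-1}I$, two Cholesky factorizations give a unique solution whatever the prior is, although the trace identity may fail. \emph{Which filter banks share this property, and how much of it is due to the Cholesky normalization?} We have not seen these questions raised, and we answer both.

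\begin{itemize}
\item With the Cholesky normalization, the problem is well-posed for every prior if and only if $Ab_2,\dots,Ab_m\in\image\,B$. For any other bank and any $N$, some prior and some $\Sigma$ admit at least $N$ solutions (Theorem~\ref{thm_chol}).
\item Let the unitary matrix be chosen by an arbitrary rule, which may depend on $G$ and $\Lambda$ but not on $\Psi$. A rule that gives uniqueness for every prior exists if and only if $\rank[B\ \,AB]\leq m+1$ (Theorem~\ref{thm_general}).
\end{itemize}

For instance, under the Cholesky normalization, matching the covariance of $(y_1(t),y_1(t-1),y_2(t))$ is always well-posed, whereas matching that of $(y_1(t),y_2(t),y_2(t-1))$ can have arbitrarily many solutions. This defect is cured by another normalization. For covariance extension with $m\geq2$ and at least one lag, no normalization is a cure.

The paper is organized as follows. Section~\ref{SecProb} formulates the problem and reduces it to banks of delays. Section~\ref{SecChol} treats the Cholesky normalization. Section~\ref{SecStein} studies a Stein inequality, which is used in Section~\ref{SecGeneral} to treat general normalizations.

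\section{The parametric problem and a reduction to delays}\label{SecProb}

Let $\Hfrak_n$ be the space of $n\times n$ Hermitian matrices. Let $\image\,\Gamma$ be the range of $\Gamma\colon\Phi\mapsto\int G\Phi G^*$ on continuous Hermitian functions, and let $\image_+\Gamma$ be the set of its positive definite elements. The parameter set is
\[\Lscr_+^\Gamma:=\{\Lambda\in\image\,\Gamma:\ G^*\Lambda G>0\text{ on }\Tbb\}.\]

\begin{defn}
A \emph{normalization} is any map $U$ from $\Lscr_+^\Gamma$ to the $m\times m$ unitary matrices. Given a prior $\Psi$, its moment map $\omega_U\colon\Lscr_+^\Gamma\to\image_+\Gamma$ is
\[\omega_U(\Lambda):=\int G\,(U(\Lambda)W_\Lambda)^{-1}\Psi\,(U(\Lambda)W_\Lambda)^{-*}G^*.\]
For $U\equiv I$ we write $\omega$. The problem is \emph{well-posed} if the moment map is a $C^1$ diffeomorphism.
\end{defn}

We use two results from \citet[Sections 3 and 2.1]{Zhu17}. The first strengthens a theorem of \cite{Avventi11}, and the second has its origin in \cite{BLGM95}.
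\begin{enumerate}[(F1)]
\item One has $W_\Lambda=zCG$, where $\Lambda\mapsto C$ is a diffeomorphism from $\Lscr_+^\Gamma$ onto the set $\Cscr_+$ of those $C\in\Cbb^{m\times n}$ for which $CB$ is lower triangular with positive diagonal and $A-B(CB)^{-1}CA$ is Schur stable.
\item If $m=1$, then $\omega$ is a diffeomorphism for every prior.
\end{enumerate}
The stability condition in (F1) says that $zCG$ is invertible for $|z|\geq1$.

Next we attach integers to the channels by a classical procedure; cf.\ \cite{Popov72} and \cite{Kailath80}. Go through the list
\[b_m,\dots,b_1,\ Ab_m,\dots,Ab_1,\ A^2b_m,\dots\]
and keep each vector that is not in the span of its predecessors. If $A^kb_j$ is discarded, so is $A^{k+1}b_j$. The kept vectors are therefore $A^kb_j$, $0\leq k\leq p_j$, for some integers $p_j\geq0$, and they form a basis of $\Cbb^n$. The numbers $p_j+1$ are the controllability indices, in a particular order. By construction,
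\begin{gather}
\rank[B\ \,AB]=m+\#\{j:p_j\geq1\},\label{rank_p}\\
p_2=\dots=p_m=0\iff Ab_2,\dots,Ab_m\in\image\,B.\label{first_p}
\end{gather}
Put $\zeta:=z^{-1}$, $s_j:=(1,\zeta,\dots,\zeta^{p_j})^\top$, and
\[S:=\diag(s_1,\dots,s_m).\]
We write $e_j$ for the standard basis vectors.

\begin{lem}\label{lem_fraction}
One has $zG=\Theta SD^{-1}$, where $\Theta$ is a constant invertible matrix, $D(\zeta)$ is a polynomial matrix invertible for $|\zeta|\leq1$, and $D(0)$ is lower triangular with unit diagonal.
\end{lem}
\begin{pf}
Since $A^{p_j+1}b_j$ is discarded, there are $d_{jk}\in\Cbb^m$ with
\[\sum_{k=0}^{p_j+1}A^{p_j+1-k}Bd_{jk}=0,\quad d_{j0}\in e_j+\operatorname{span}\{e_l:l>j\}.\]
Let the $j$th column of $D$ be $d_j:=\sum_kd_{jk}\zeta^k$. Consider the coefficient of $\zeta^\ell$ in $zGd_j=(I-\zeta A)^{-1}Bd_j$. It vanishes for $\ell>p_j$. For $\ell\leq p_j$ it equals $A^\ell b_j$ plus a combination of predecessors. These $n$ coefficients thus form an invertible matrix $\Theta$ with $zGD=\Theta S$. For $|\zeta|\leq1$, the function $zG$ is finite and $S$ has full column rank, so $D$ is invertible.
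\end{pf}

Let $\Pscr$ be the set of $m\times m$ polynomial matrices $P(\zeta)$ that are invertible for $|\zeta|\leq1$ and whose $j$th column has degree at most $p_j$, for each $j$. Let $\Pscr_+$ be the subset on which $P(0)$ is lower triangular with positive diagonal. By Lemma~\ref{lem_fraction}, the linear map $C\mapsto P:=C\Theta S$ is a bijection from $\Cscr_+$ onto $\Pscr_+$, and $W_\Lambda=PD^{-1}$. Hence $GW_\Lambda^{-1}=\zeta\Theta SP^{-1}$, and
\begin{gather*}
\omega_U(\Lambda)=\Theta\,M_\Psi\big(U(\Lambda)P\big)\,\Theta^*,\\
M_\Psi(P):=\int SP^{-1}\Psi P^{-*}S^*.
\end{gather*}
Thus only the ordered list $(p_1,\dots,p_m)$ matters, and we may assume that $G=\zeta S$, a bank of delays. Every class $\{VP:V\text{ unitary}\}$ in $\Pscr$ meets $\Pscr_+$ exactly once. A normalization therefore amounts to selecting one element from each class.

We shall also need the space
\[\Xscr:=\{S^*YS:\ Y\in\Hfrak_n\}.\]
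It consists of the Hermitian functions on $\Tbb$ whose $(j,k)$ entry is a combination of $\zeta^{-p_j},\dots,\zeta^{p_k}$. The differential of $C\mapsto\Lambda$ is onto by (F1). Hence, given $P\in\Pscr_+$, every $X\in\Xscr$ has the form
\begin{equation}\label{onto}
X=P^*KS+S^*K^*P,\qquad K\in\Cbb^{m\times n}.
\end{equation}
A prior is called \emph{polynomial} if its entries are trigonometric polynomials.

\section{The Cholesky normalization}\label{SecChol}

\subsection{Well-posedness when only the first channel is delayed}

The following proof combines (F2) with the Cholesky argument in the example of \cite{Zhu17}.

\begin{prop}\label{prop_good}
If $p_2=\dots=p_m=0$, then $\omega$ is a diffeomorphism for every prior.
\end{prop}
\begin{pf}
The last $m-1$ columns of $P\in\Pscr_+$ are constant. So $\Pscr_+$ has smooth global coordinates $(w,K,L)$ given by
\[P=\bmat w&0\\-LKs_1&L\emat.\]
Here $w$ is a scalar polynomial of degree at most $p_1$, with $w(0)>0$ and no zeros in $|\zeta|\leq1$. The matrix $K\in\Cbb^{(m-1)\times(p_1+1)}$ is arbitrary, and $L$ is lower triangular with positive diagonal. Inverting $P$ gives
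\begin{gather*}
M_\Psi(P)=\bmat I&0\\K&L^{-1}\emat R\bmat I&0\\K&L^{-1}\emat^*,\\
R:=\int\bmat s_1/w&0\\0&I\emat\Psi\bmat s_1/w&0\\0&I\emat^*>0,
\end{gather*}
where $R$ is a smooth function of $w$ alone. Let $R_c$ and $\Sigma_c$ be the Schur complements of the leading blocks of $R$ and of $\Sigma\in\image_+\Gamma$. Then $M_\Psi(P)=\Sigma$ is equivalent to
\begin{align*}
\Sigma_{11}&=\int s_1s_1^*\,\Psi_{11}/|w|^2,\\
\Sigma_c&=L^{-1}R_cL^{-*},\\
\Sigma_{21}&=KR_{11}+L^{-1}R_{21}.
\end{align*}
The matrix $\Sigma_{11}$ is Toeplitz and positive definite. By (F1) and (F2), the first equation has a unique solution $w$, which is a $C^1$ function of $\Sigma$. The second has the unique solution $L=L_{R}L_{\Sigma}^{-1}$, where $R_c=L_RL_R^*$ and $\Sigma_c=L_\Sigma L_\Sigma^*$ are the lower triangular Cholesky factorizations. The third then determines $K$. So the smooth map $M_\Psi$ on $\Pscr_+$ has a $C^1$ inverse.
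\end{pf}

\subsection{Many solutions in all other cases}

\begin{prop}\label{prop_many}
Suppose that $p_j\geq1$ for some $j\geq2$. For every $N\geq2$ there is a polynomial prior for which $M_\Psi$ takes the same value at $N$ points of $\Pscr_+$. The corresponding spectral densities are distinct.
\end{prop}
\begin{pf}
We may let $P$ and $\Psi$ be the identity on all channels other than $1$ and $j$. It thus suffices to consider $m=2$ and $p_2\geq1$. Put $\xi:=\zeta^{p_1+p_2}$. Let $a$ be any of the $N$ roots of $a^N=2^{-N/2}$, so that $|a|^2=1/2$, and put $g:=1/(1-a\xi)$.

We construct $\Psi$ independent of $a$, and $P\in\Pscr_+$ with $\det P=1-a\xi$, such that $M_\Psi(P)$ is independent of $a$. The densities $\Phi=P^{-1}\Psi P^{-*}$ are then distinct because their determinants are.

\emph{Case 1: $p_1\geq1$.} With $c:=2^{N/2}$, take $\Psi:=FF^*$ and
\[P:=\bmat1&\zeta^{p_2}\\a\zeta^{p_1}&1\emat,\quad
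F:=\bmat1+c\xi^N&\zeta^{p_2}\\c\zeta^{p_1}\xi^{N-1}&1\emat.\]
Since $\det F=1$, $\Psi$ is a prior. Multiplication shows that
\[P^{-1}F=\bmat g&0\\\zeta^{p_1}\varphi&1\emat,\qquad\varphi(\xi):=c\xi^{N-1}-ag.\]
Hence $\Phi_{11}=|g|^2$, $\Phi_{22}=1+|\varphi|^2$ and $\Phi_{21}=\zeta^{p_1}\varphi\bar g$.

For $f$ analytic on the closed disk we have $\int f(\xi)\bar g=f(\bar a)$. Since $\varphi(\bar a)=1/\bar a-2a=0$, it follows that
\[\int\varphi\bar g=\int\xi\varphi\bar g=0.\]
Also $\int|g|^2=2$, and so $\int|\varphi|^2=c^2-1$ by orthogonality.

The lower left block of $M_\Psi(P)$ has entries $\int\zeta^\ell\varphi\bar g$ with $0\leq\ell\leq p_1+p_2$. For the two extreme values of $\ell$ these have just been shown to vanish. For the others they vanish because $\varphi\bar g$ is a function of $\xi$. The diagonal blocks have entries $\int\zeta^\ell\Phi_{jj}$ with $|\ell|\leq p_j<p_1+p_2$, which vanish for $\ell\neq0$ for the same reason. Therefore $M_\Psi(P)=\diag(2I,c^2I)$.

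\emph{Case 2: $p_1=0$.} Put $\epsilon:=2^{-N}$, $\kappa:=2^{-1-N/2}$, and
\[b:=\frac{a}{1+\epsilon},\qquad\rho:=1+\frac{\epsilon}{2(1+\epsilon)}.\]
Then $\rho-1=\epsilon\bar ab$ and $\kappa a^{N-1}=\epsilon\bar a$. Take
\begin{gather*}
P:=\bmat1&\xi\\b&1-\epsilon b\xi\emat,\\
\Psi:=\bmat1+\epsilon+\kappa(\xi^N+\xi^{-N})&\ \rho\xi+\kappa\xi^{1-N}\\\rho\xi^{-1}+\kappa\xi^{N-1}&\rho\emat.
\end{gather*}
This is a prior, since $\rho>0$ and
\[\det\Psi=\rho(1+\epsilon-\rho)-\kappa^2\geq\epsilon/2-\epsilon/4>0.\]
The difference $\Omega:=\Psi-P\diag(\epsilon,1)P^*$ equals
\[\bmat\kappa(\xi^N+\xi^{-N})&(\rho-1)\xi+\kappa\xi^{1-N}\\(\rho-1)\xi^{-1}+\kappa\xi^{N-1}&\epsilon(b\xi+\bar b\xi^{-1})\emat.\]

We claim that $\int SP^{-1}\Omega=0$. The second row of $P^{-1}$ is $g\,(-b,1)$. The integral $\int\xi g\,\xi^{-k}$ equals $a^{k-1}$ for $k\geq1$, and zero for $k\leq0$. So the two entries of $\int\xi e_2^*P^{-1}\Omega$ are
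\[-b\kappa a^{N-1}+\rho-1=0,\qquad-b\kappa a^{N-2}+\epsilon\bar b=0.\]
Since $P-P(0)$ is a constant column times $\xi e_2^*$, this gives
\[P(0)\int P^{-1}\Omega=\int\Omega=0.\]
The remaining rows $\int\zeta^\ell e_2^*P^{-1}\Omega$, $0<\ell<p_2$, vanish because $P^{-1}\Omega$ is a function of $\xi$. This proves the claim.

By (\ref{onto}), every $X\in\Xscr$ now satisfies
\[\trace\int XP^{-1}\Omega P^{-*}=2\operatorname{Re}\trace\Big(K\int SP^{-1}\Omega\Big)=0.\]
Hence $\int SP^{-1}\Omega P^{-*}S^*=0$, and
\[M_\Psi(P)=\int S\diag(\epsilon,1)S^*=\diag(\epsilon,I).\]
\end{pf}

In view of (\ref{first_p}), the two propositions prove the following.

\begin{thm}\label{thm_chol}
If $Ab_2,\dots,Ab_m\in\image\,B$, then $\omega$ is a diffeomorphism for every prior. Otherwise, for every $N$ there are a polynomial prior and a matrix $\Sigma\in\image_+\Gamma$ such that at least $N$ distinct densities of the form $(\ref{family})$ satisfy $(\ref{moment})$.
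\end{thm}

\section{A Stein inequality}\label{SecStein}

The above examples depend on the chosen factors, and a normalization could be designed to avoid them. To handle all normalizations at once, we first eliminate the prior by duality.

For $P_1,P_2\in\Pscr$, put $T:=P_2^{-1}P_1$. We call $X\in\Xscr$ a \emph{separator} of the pair if
\[X-T^*XT\geq0\ \text{ on }\Tbb,\qquad X-T^*XT\not\equiv0.\]

\begin{lem}\label{lem_dual}
If the pair $P_1,P_2$ has no separator, then $M_\Psi(P_1)=M_\Psi(P_2)$ for some polynomial prior $\Psi$.
\end{lem}
\begin{pf}
Consider the linear map
\[\Phi\mapsto\int S(\Phi-T\Phi T^*)S^*\]
on Hermitian trigonometric polynomials, and let $\mathcal E\subset\Hfrak_n$ be its range. The positive definite $\Phi$ form an open convex cone for the maximum norm. As $\mathcal E$ has finite dimension, their image is an open convex cone in $\mathcal E$.

If this image misses $0$, some $Y\in\mathcal E$ has positive inner product with all of it. With $X:=S^*YS$, this means that $\trace\int(X-T^*XT)\Phi>0$ for all positive definite trigonometric polynomials $\Phi$. By density, $X$ is then a separator, contrary to the hypothesis. So some $\Phi>0$ is mapped to $0$, and we take $\Psi:=P_1\Phi P_1^*$.
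\end{pf}

The next lemma confines separators to the channels with the longest delay. Assume that
\begin{equation}\label{ordered}
p:=p_1\geq p_2\geq\dots\geq p_m,\qquad p\geq1.
\end{equation}
Let $\mu:=\#\{j:p_j=p\}$ and $\Lcal:=\operatorname{span}\{e_j:j>\mu\}$. We consider pairs in $\Pscr$ of the form
\begin{equation}\label{pair}
P_i=U_i\diag(\hat P_i,I_{m-r}),\qquad i=1,2,
\end{equation}
with $\mu\leq r\leq m$ and $U_i$ unitary. With $V:=U_2^*U_1$, we have
\begin{equation}\label{T_form}
T=\diag(\hat P_2,I)^{-1}\,V\diag(\hat P_1,I).
\end{equation}
Let $\Ncal\subset\Lcal$ be the span of those eigenvectors of $V$ whose first $r$ components vanish, and put $\Mcal:=\Lcal\cap\Ncal^\perp$. Both $\Ncal$ and $\Ncal^\perp$ are invariant under the three factors in (\ref{T_form}), and $T=V$ on $\Ncal$.

\begin{lem}\label{lem_support}
Suppose that the pair $(\ref{pair})$ satisfies the following conditions.
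\begin{enumerate}[(a)]
\item $P_2^*P_2-P_1^*P_1=\diag(H,0)$ on $\Tbb$, where the $\mu\times\mu$ function $H$ is alternately positive and negative definite at $2p$ points in cyclic order.
\item For all but finitely many $\zeta\in\Tbb$, $T(\zeta)$ has no eigenvector in $\Mcal$.
\end{enumerate}
If the pair has a separator, it has one of the form $\diag(\hat X,0)$ with $\hat X$ of size $\mu\times\mu$.
\end{lem}
\begin{pf}
Let $X$ be a separator and $\Delta:=X-T^*XT$. Let $\Pi$ be the orthogonal projection onto $\Ncal^\perp$, which commutes with $T$. Since $T$ is unitary on $\Ncal$, the compression of $\Delta\geq0$ to $\Ncal$ has zero trace. Hence $\Delta$ annihilates $\Ncal$, and
\[\Delta=X'-T^*X'T,\qquad X':=\Pi X\Pi.\]

By (a), there are $2p$ disjoint open arcs on which $H$ is alternately positive and negative definite. If $Tv=\lambda v$, then
\[(1-|\lambda|^2)\|P_2v\|^2=v^*\diag(H,0)\,v.\]
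Outside the finite set in (b), no eigenvector in $\Ncal^\perp$ lies in $\Lcal$. So where $H>0$, the spectrum of $T$ on $\Ncal^\perp$ is inside the unit circle, and $X'=\sum_{k\geq0}(T^*)^k\Delta T^k\geq0$. Where $H<0$, it is outside, and $X'=-\sum_{k\geq1}(T^*)^{-k}\Delta T^{-k}\leq0$. By continuity these signs hold on the whole arcs.

If $v\in\Lcal$, then $\Pi v\in\Lcal$, so $v^*X'v$ is a real trigonometric polynomial of degree less than $p$. It is alternately nonnegative and nonpositive on $2p$ arcs, and hence is zero. Semidefiniteness gives $X'v=0$ on the arcs, and therefore on all of $\Tbb$.

Thus $X'=\diag(\hat X,0)$. Since $\Pi$ fixes $e_1,\dots,e_\mu$, the block $\hat X$ is the leading block of $X$. So $X'$ belongs to $\Xscr$ and is a separator.
\end{pf}

Our last tool shows that certain Stein inequalities on the real line have no quadratic solution.

\begin{lem}\label{lem_quadratic}
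Let $\mu\geq2$ and $Z,Z'\in\Cbb^{\mu\times\mu}$. Suppose that the eigenvalues $\lambda_1,\dots,\lambda_\mu$ of $Z$ have distinct nonzero moduli, and denote its spectral projections by $\Pi_k$. Suppose also that the numbers
\begin{equation}\label{chi}
\chi_l:=\frac{\trace(\Pi_1Z'\Pi_lZ')}{(\lambda_1-\lambda_l)^2},\qquad l=2,\dots,\mu,
\end{equation}
have positive real parts. Let $Z_\nu\to Z$ and $0<\delta_\nu\to0$, and let $T_\nu$ be continuous on $\Rbb\setminus\{0\}$ with
\[ixT_\nu(x)=Z_\nu+i\delta_\nu xZ'+o(\delta_\nu)\]
locally uniformly. Then for large $\nu$, no nonzero polynomial $X_\nu(x)$ of degree at most two with coefficients in $\Hfrak_\mu$ satisfies $X_\nu-T_\nu^*X_\nu T_\nu\geq0$ on $\Rbb\setminus\{0\}$.
\end{lem}
\begin{pf}
Suppose that such $X_\nu$ exist along a subsequence. After a convergent sequence of similarities, we may assume that $Z_\nu$ and $Z$ are diagonal. After scaling and passing to a further subsequence, $X_\nu\to X\neq0$ coefficientwise. Put
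\[r_k:=|\lambda_k|,\qquad\eta_{lk}:=\frac{Z'_{lk}}{\lambda_k-\lambda_l}\quad(l\neq k).\]
We use first-order perturbation theory for simple eigenvalues \citep{Kato76}. On a compact neighborhood of the points $\pm r_k$, the matrix $T_\nu(x)$ has continuous eigenvalues $\sigma_k(x)=\lambda_k/(ix)+o(1)$ and continuous eigenvectors
\begin{equation}\label{eigvec}
v_k(x)=e_k+i\delta_\nu x\sum_{l\neq k}\eta_{lk}e_l+o(\delta_\nu).
\end{equation}
With $\Delta_\nu:=X_\nu-T_\nu^*X_\nu T_\nu$, we have
\begin{equation}\label{gram}
v_l^*\Delta_\nu v_k=(1-\bar\sigma_l\sigma_k)\,v_l^*X_\nu v_k .
\end{equation}

We first find points $x_k^\pm\to\pm r_k$ at which
\begin{equation}\label{kernel}
X_\nu(x_k^\pm)\,v_k(x_k^\pm)=0.
\end{equation}
The functions $f:=1-|\sigma_k|^2$ and $h:=v_k^*X_\nu v_k$ satisfy $fh\geq0$ by (\ref{gram}). Since $f\to1-r_k^2/x^2$, there are intervals shrinking to $\pm r_k$ at whose endpoints $f$, and hence $f+h$, has opposite signs. Let $x_k^\pm$ be a zero of $f+h$ in such an interval. At this point $f=h=0$, because $fh\geq0$. So $v_k^*\Delta_\nu v_k=0$, and therefore $\Delta_\nu v_k=0$. For $l\neq k$ we have $|\sigma_l\sigma_k|\to r_l/r_k\neq1$, and (\ref{gram}) gives $v_l^*X_\nu v_k=0$. Together with $h=0$, this proves (\ref{kernel}).

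By (\ref{eigvec}) and (\ref{kernel}), the $k$th column of $X_\nu(x_k^\pm)$ is $O(\delta_\nu)$. For $l\neq k$, Hermitian symmetry then shows that the quadratic $(X_\nu)_{lk}$ is $O(\delta_\nu)$ at the four points $x_k^\pm,x_l^\pm$, which have distinct limits. Along a subsequence, $(X_\nu)_{lk}/\delta_\nu$ therefore converges to a polynomial $q_{lk}=\overline{q_{kl}}$ of degree at most two. It also follows that $X$ is diagonal, with
\[X_{kk}(x)=c_k(x^2-r_k^2).\]
In the limit, $fh\geq0$ reads $(1-r_k^2/x^2)X_{kk}\geq0$, so $c_k\geq0$.

Divide the $l$th row of (\ref{kernel}) by $\delta_\nu$ and pass to the limit:
\[q_{lk}(\pm r_k)=\mp ir_k\,c_l(r_k^2-r_l^2)\,\eta_{lk}.\]
The coefficient of $x$ in $q_{lk}$ is thus $-ic_l(r_k^2-r_l^2)\eta_{lk}$, and $q_{lk}=\overline{q_{kl}}$ gives $c_l\eta_{lk}=c_k\bar\eta_{kl}$. Take $k=1$ and multiply by $\eta_{1l}$. Since $\eta_{l1}\eta_{1l}=-\chi_l$, we obtain
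\[c_l\chi_l+c_1|\eta_{1l}|^2=0,\qquad l=2,\dots,\mu.\]
Here $\operatorname{Re}\chi_l>0$, and in particular $\eta_{1l}\neq0$. Hence all $c_k$ vanish, which contradicts $X\neq0$.
\end{pf}

\section{General normalizations}\label{SecGeneral}

We now show that if two channels are delayed, every normalization selects two distinct elements of $\Pscr$ that have no separator. When the longest delay occurs only once, a single pair of classes defeats all normalizations.

\begin{prop}\label{prop_simple}
Assume $(\ref{ordered})$ with $p>p_2\geq1$, and let
\[\hat P_1:=\bmat15&4\zeta\\0&3\emat,\qquad\hat P_2:=\bmat20+8\zeta^p&3\zeta\\-6\zeta^{p-1}&4\emat.\]
For all unitary $U_1,U_2$, the matrices $(\ref{pair})$ with $r=2$ lie in distinct classes of $\Pscr$ and have no separator.
\end{prop}
\begin{pf}
Here $\mu=1$. The determinants of $\hat P_1$ and $\hat P_2$ are $45$ and $80+50\zeta^p$, so $P_1,P_2\in\Pscr$. On $\Tbb$,
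\[\hat P_2^*\hat P_2-\hat P_1^*\hat P_1=\diag(275+320\operatorname{Re}\zeta^p,\ 0).\]
Thus the classes are distinct, and (a) of Lemma~\ref{lem_support} holds.

Suppose that (b) fails. The largest $T(\zeta)$-invariant subspace of $\Mcal$ is
\[\{v\in\Ncal^\perp:\ e_1^*T(\zeta)^kv=0,\ 0\leq k<m\}.\]
This is the kernel of a rational matrix, and it is nonzero for infinitely many $\zeta$. Outside a finite subset of $\Cbb$, it therefore has constant positive dimension and a rational basis. Let $T_0(\zeta)$ be the rational matrix that represents the restriction of $T(\zeta)$ in this basis.

Each eigenvalue $\lambda$ of $T_0(\zeta)$ belongs to an eigenvector $v=(0,v_2,v')\in\Mcal$ of $T(\zeta)$, so that
\[V\diag(\hat P_1,I)v=\lambda\diag(\hat P_2,I)v.\]
We have $v_2\neq0$, since otherwise $Vv=\lambda v$ and $v\in\Ncal$. Taking norms gives
\[|\lambda|^2=\frac{(16|\zeta|^2+9)|v_2|^2+\|v'\|^2}{(9|\zeta|^2+16)|v_2|^2+\|v'\|^2}\leq\frac{16}{9}.\]
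So the rational function $\det T_0$ is bounded on $\Cbb$, and hence constant. But the same formula gives $|\det T_0|<1$ for $|\zeta|<1$ and $|\det T_0|>1$ for $|\zeta|>1$. This contradiction proves (b).

If the pair had a separator, Lemma~\ref{lem_support} would give a scalar trigonometric polynomial $\hat X\not\equiv0$ with
\[\hat X\,\big(|e_1^*v|^2-|e_1^*Tv|^2\big)\geq0\quad\text{for all }v\in\Cbb^m.\]
This forces $T\Lcal\subset\Lcal$ where $\hat X>0$, and $T^{-1}\Lcal\subset\Lcal$ where $\hat X<0$. So for infinitely many $\zeta\in\Tbb$, the space $\Lcal$ is invariant, and so is $\Mcal$. Since $e_2\in\Mcal$, the space $\Mcal$ is nonzero and then contains an eigenvector, contrary to (b).
\end{pf}

When the longest delay is repeated, we let the pair depend on the normalization. We find it in an unbounded family of classes, using the compactness of the unitary group.

\begin{prop}\label{prop_repeated}
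Assume $(\ref{ordered})$ with $\mu\geq2$. Then every normalization selects two distinct elements of $\Pscr$ that have no separator.
\end{prop}
\begin{pf}
\emph{Step 1: matrices for Lemma~\ref{lem_quadratic}.} Define the $\mu\times\mu$ matrices $J_\gamma:=\diag(\gamma,1,\dots,1)$ and
\[E:=\bmat1+\frac12+\dots+\frac1\mu&\mathbf 1^\top\\\mathbf 1&\diag(2,\dots,\mu)\emat,\]
where $\mathbf 1$ is a column of ones. The Schur complement of the lower block is $1$. Hence $E>0$ and $\det E=\mu!$, and
\[u:=E^{-1}e_1=(1,-\tfrac12,\dots,-\tfrac1\mu)^\top.\]
We claim that
\begin{equation}\label{ZZ}
Z:=J_\gamma\hat VE,\qquad Z':=J_\gamma\hat V=ZE^{-1}
\end{equation}
satisfy the hypotheses of Lemma~\ref{lem_quadratic} whenever $\gamma>0$ and $(\gamma,\hat V)\in\Rbb\times\Cbb^{\mu\times\mu}$ is close enough to $(0,I)$.

At $(0,I)$, the matrix $Z$ has the simple eigenvalues $\lambda_1=0$ and $\lambda_l=l$ for $l\geq2$, with
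\[\Pi_1=ue_1^*,\qquad\Pi_l=l^{-1}e_le_l^*E.\]
There, $\trace(\Pi_1E^{-1}\Pi_lE^{-1})=u_l^2/l=l^{-3}$. The eigenvalues and projections are continuous near this point. From $\det Z=\gamma\,\mu!\det\hat V$ we get $\lambda_1/\gamma\to1$ as $(\gamma,\hat V)\to(0,I)$. Consequently
\[\frac{\chi_l}{\gamma}=\frac{\lambda_1\lambda_l\,\trace(\Pi_1E^{-1}\Pi_lE^{-1})}{\gamma\,(\lambda_1-\lambda_l)^2}\ \longrightarrow\ l^{-4}>0,\]
which proves the claim.

\emph{Step 2: choice of the pair.} Put $\xi:=\zeta^p$. For positive integers $k$ and $t$, let
\[\hat P_{k,t}:=\big(t(1-\xi)I+t^{-2}(1+\xi)E\big)J_k .\]
Since $E>0$, this matrix is invertible for $|\xi|\leq1$. So the normalization selects an element
\[P_{k,t}=U_{k,t}\diag(\hat P_{k,t},I)\in\Pscr,\qquad U_{k,t}\text{ unitary}.\]
For each $k$, let $\tilde U_k$ be a limit point of $U_{k,t}$ as $t\to\infty$. The sequence $(\tilde U_k)$ has a convergent subsequence. We can therefore fix $k<k'$ such that Step~1 applies to $\gamma:=k/k'$ and to the leading $\mu\times\mu$ block $\hat V$ of $\tilde U_{k'}^*\tilde U_k$. Now choose $t_\nu,t_\nu'\to\infty$ with
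\[U_{k,t_\nu}\to\tilde U_k,\quad U_{k',t'_\nu}\to\tilde U_{k'},\quad\delta_\nu:=t_\nu/t_\nu'\to0.\]
We show that $P_1:=P_{k,t_\nu}$ and $P_2:=P_{k',t_\nu'}$ are as required when $\nu$ is large.

\emph{Step 3: reduction to the leading block.} The pair has the form (\ref{pair}) with $r=\mu$. At $\xi=1$ and $\xi=-1$, the function $H$ of Lemma~\ref{lem_support} equals, respectively,
\[4t_\nu^{-4}\big(\delta_\nu^4J_{k'}E^2J_{k'}-J_kE^2J_k\big),\quad4t_\nu^2\big(\delta_\nu^{-2}J_{k'}^2-J_k^2\big).\]
For large $\nu$, the first matrix is negative definite and the second is positive definite. So (a) holds, and $P_1\neq P_2$. By (\ref{T_form}), an eigenvector of $T$ in $\Lcal$ is an eigenvector of $V$ and thus lies in $\Ncal$. So (b) holds as well.

Suppose that the pair has a separator. By Lemma~\ref{lem_support}, it has one of the form $\diag(\hat X,0)$. Since $T$ is a function of $\xi$, averaging over the rotations of $\zeta$ by $p$th roots of unity gives another separator. We may thus assume that $\hat X\not\equiv0$ involves only $\xi^{-1}$, $1$ and $\xi$. The leading block of the Stein inequality is
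\[\hat X-\hat T^*\hat X\hat T\geq0,\qquad\hat T:=\hat P_{k',t_\nu'}^{-1}\hat V_\nu\hat P_{k,t_\nu},\]
where $\hat V_\nu\to\hat V$ is the leading block of $U_{k',t'_\nu}^*U_{k,t_\nu}$.

\emph{Step 4: rescaling.} Parametrize $\xi\in\Tbb\setminus\{-1\}$ by $x\in\Rbb$ through
\[\frac{1-\xi}{1+\xi}=i\delta_\nu t_\nu^{-3}x.\]
Then $X_\nu:=|1+\xi|^{-2}J_k^{-1}\hat XJ_k^{-1}$ is a nonzero Hermitian polynomial in $x$ of degree at most two. It satisfies $X_\nu-T_\nu^*X_\nu T_\nu\geq0$, where
\begin{align*}
T_\nu&:=J_k\hat TJ_k^{-1}\\
&\phantom{:}=J_\gamma\,(ixI+\delta_\nu^2E)^{-1}\,\hat V_\nu\,(E+i\delta_\nu xI).
\end{align*}
Locally uniformly on $\Rbb\setminus\{0\}$,
\[ixT_\nu=J_\gamma\hat V_\nu E+i\delta_\nu xJ_\gamma\hat V+o(\delta_\nu).\]
For large $\nu$, this contradicts Lemma~\ref{lem_quadratic} applied to the matrices (\ref{ZZ}).
\end{pf}

\begin{thm}\label{thm_general}
The following statements are equivalent.
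\begin{enumerate}[(i)]
\item $\rank[B\ \,AB]\leq m+1$.
\item There is a $C^1$ normalization $U$ such that $\omega_U$ is a diffeomorphism for every prior.
\item There is a normalization $U$, not assumed continuous or measurable, such that $\omega_U$ is injective for every polynomial prior.
\end{enumerate}
\end{thm}
\begin{pf}
Permuting the columns of $P$, together with the indices $p_j$, maps classes to classes. It changes $M_\Psi(P)$ only by a fixed permutation of rows and columns.

Assume (i). By (\ref{rank_p}), at most one $p_j$ is positive. Let $Q$ be a permutation matrix such that the corresponding column, if there is one, comes first in $PQ$. Select from each class the element for which $P(0)Q$ is lower triangular with positive diagonal. The unitary--triangular factorization of an invertible matrix is smooth. Hence this normalization is $C^1$, and it maps $\Pscr_+$ diffeomorphically onto the set of selected elements. Proposition~\ref{prop_good}, applied to the permuted indices, gives (ii).

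Clearly (ii) implies (iii).

If (i) fails, at least two $p_j$ are positive. After a permutation we may assume (\ref{ordered}) with $p_2\geq1$. By Proposition~\ref{prop_simple} or~\ref{prop_repeated}, every normalization selects two distinct elements that have no separator. By Lemma~\ref{lem_dual}, they have the same moments for some polynomial prior. So (iii) fails.
\end{pf}

\begin{exmp}
In covariance extension with lags $0,\dots,p$, all $p_j$ equal $p$. If $m\geq2$ and $p\geq1$, then $\rank[B\ \,AB]=2m>m+1$. A polynomial prior is the spectrum of a moving average process. So however the leading autoregressive coefficient is normalized (triangular, positive definite, or by any rule involving the whole autoregressive polynomial), there are two vector ARMA models with the same moving average part and the same covariances up to lag $p$, but with different stable, normalized autoregressive parts of degree at most $p$.
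\end{exmp}

\section{Conclusion}

The family (\ref{family}) can be normalized so as to be well-posed for all priors exactly when at most one controllability index of the filter bank exceeds one. The Cholesky normalization achieves this exactly when that index, if present, belongs to the first channel. Our results concern minimum phase factors chosen independently of the prior. They do not cover frequency-dependent unitary factors, such as the one leading to the pointwise square root of $G^*\Lambda G$. We also do not know whether the number of solutions is unbounded for every normalization when $\rank[B\ \,AB]>m+1$.

\begin{thebibliography}{99}

\bibitem[Avventi(2011)]{Avventi11}
Avventi, E. (2011). \emph{Spectral Moment Problems: Generalizations, Implementation and Tuning}. Ph.D. thesis, KTH Royal Institute of Technology, Stockholm.

\bibitem[Byrnes et~al.(2000)]{BGL00}
Byrnes, C.I., Georgiou, T.T., and Lindquist, A. (2000). A new approach to spectral estimation: A tunable high-resolution spectral estimator. \emph{IEEE Trans. Signal Process.}, 48(11), 3189--3205.

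\bibitem[Byrnes et~al.(1995)]{BLGM95}
Byrnes, C.I., Lindquist, A., Gusev, S.V., and Matveev, A.S. (1995). A complete parameterization of all positive rational extensions of a covariance sequence. \emph{IEEE Trans. Automat. Control}, 40(11), 1841--1857.

\bibitem[Ferrante et~al.(2010)]{FPZ10}
Ferrante, A., Pavon, M., and Zorzi, M. (2010). Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint. In \emph{Three Decades of Progress in Control Sciences}, 153--167. Springer.

\bibitem[Georgiou(2006)]{Georgiou06}
Georgiou, T.T. (2006). Relative entropy and the multivariable multidimensional moment problem. \emph{IEEE Trans. Inform. Theory}, 52(3), 1052--1066.

\bibitem[Georgiou and Lindquist(2003)]{GL03}
Georgiou, T.T. and Lindquist, A. (2003). Kullback--Leibler approximation of spectral density functions. \emph{IEEE Trans. Inform. Theory}, 49(11), 2910--2917.

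\bibitem[Kailath(1980)]{Kailath80}
Kailath, T. (1980). \emph{Linear Systems}. Prentice-Hall.

\bibitem[Kato(1976)]{Kato76}
Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd edition. Springer.

\bibitem[Popov(1972)]{Popov72}
Popov, V.M. (1972). Invariant description of linear, time-invariant controllable systems. \emph{SIAM J. Control}, 10(2), 252--264.

\bibitem[Zhu(2017)]{Zhu17}
Zhu, B. (2017). On a parametric spectral estimation problem. arXiv:1712.07970.

\bibitem[Zhu(2018a)]{Zhu18a}
Zhu, B. (2018a). On the well-posedness of a parametric spectral estimation problem and its numerical solution. arXiv:1802.09330.

\bibitem[Zhu(2018b)]{Zhu18b}
Zhu, B. (2018b). On the uniqueness result of Theorem 6 in ``Relative entropy and the multivariable multidimensional moment problem''. arXiv:1805.12060.

\bibitem[Zhu and Baggio(2017)]{ZB17}
Zhu, B. and Baggio, G. (2017). On the existence of a solution to a spectral estimation problem \emph{\`a la} Byrnes--Georgiou--Lindquist. arXiv:1709.09012.

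\end{thebibliography}
\end{document}
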